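# What Public Broadcast Is Worth: Credible Auctions for Correlated Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Chitra, Ferreira and Kulkarni gave an auction that is credible over a censorship-resistant broadcast channel but not over private channels. We show that, with correlated values, broadcast changes what *any* protocol can achieve. We consider one item, bounded values, and risk-neutral buyers who have one identity each and must break even in expectation given their values.

Suppose there are at least two buyers, whose values are i.i.d. given a state that the auctioneer does not observe. Assume a nondegeneracy condition that caps the number of buyers by the number of distinguishable states, which may be infinite. Then broadcast, ideal commitments and collateral make every symmetric strategyproof mechanism with bounded payments credible in two rounds, with the same allocation and interim payments. If the Crémer–McLean spanning condition also holds, the auctioneer credibly extracts the full surplus.

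Now suppose channels are private, the auctioneer decides whom to contact and when, and there is no identity check, trusted party or money burning. Then every credible strategyproof auction earns at most 5.5 times the revenue of the best strategyproof, ex-post individually rational mechanism. This holds for every joint distribution, whatever the number of rounds, the cryptography or the collateral. The resulting revenue gap is unbounded, even for two buyers whose values are nearly independent.

## 1 Introduction

A second-price auction asks the winner to trust a number they cannot check. If the bids are 100 and 40, the price should be 40, but an auctioneer who invents a bid of 90 collects more and nobody notices. Akbarpour and Li [1] call an auction *credible* if no undetectable deviation raises the auctioneer's expected revenue. For independent values, they show that the ascending auction is essentially the only credible, strategyproof, optimal auction.

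Cryptography allows faster auctions. The two-round Deferred Revelation Auction (DRA) of Ferreira and Weinberg [10] is credible when values have a monotone hazard rate. Chitra, Ferreira and Kulkarni [3] moved DRA to a public broadcast channel. They proved that it becomes credible for all $\alpha$-strongly regular distributions with $\alpha>0$, although its private-channel version is not.

That separation concerns one protocol. Does broadcast give the auctioneer any revenue that a cleverer private protocol could not? In the setting of [3] it does not, because Essaidi, Ferreira and Weinberg [9] obtain the optimal revenue credibly over private channels by using more rounds.

The answer changes when values are correlated, even slightly. Crémer and McLean [5] showed that a trusted auctioneer can then generically extract the full surplus, by charging each buyer a fee that depends on the rivals' bids. Such fees invite shill bidding, since whoever controls the rivals controls the fee. Broadcast does not obviously help, because the auctioneer can still inject bids and buyers do not know how many real rivals they have. However, the auctioneer can neither remove real bids nor read them before committing to false ones. We turn these two facts into a statistical test for shills.

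Let $W_n$ be the expected highest value among $n$ buyers. Let $\mathrm{OPT}_n$ be the optimal revenue of a strategyproof, ex-post individually rational (IR) mechanism. Values are bounded throughout. Our results are the following.

- **Theorems 5 and 6.** Let values be i.i.d. given a hidden state, and let the number of buyers be unknown in the range $2\le n\le K$. Assume the market is *$K$-separable* (Definition 4), or is generic with finitely many states and values, at least $K$ of each. With broadcast and ideal commitments, every symmetric strategyproof mechanism with bounded payments has a credible two-round implementation with the same allocation and interim payments. If the market is also *spanning*, a credible auction earns $W_n$ (Corollary 7).
- **Theorem 9.** In the centralized model of §2, every credible, strategyproof, interim IR auction earns at most $5.5\,\mathrm{OPT}_n$, for every joint distribution. With finitely many values, $\mathrm{OPT}_n/2$ is achievable (Proposition 10).
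- **Theorem 11.** There are markets on $[1,H]$, arbitrarily close to i.i.d. for each fixed $n\geq 2$, where such auctions can earn at least $1+\ln H$ with broadcast but at most $11n$ without it.

The positive result has costs. Losers make and receive payments, and the stakes can be exponential in $n$. As in [1, 3, 10], the auctioneer knows only the prior and each buyer has one identity. In §6 we show that full extraction can fail if a buyer may be alone, may use several identities, or faces too many rivals.

### 1.1 Related Work

Ganesh and Zhang [11] extend the broadcast DRA to matroids with independent values. Chung, Wu and Shi [4] use cryptography against strategic auction platforms. Komo, Kominers and Roughgarden [12] and Zeng [19] study which auction formats resist shill bids.

The closest precedent for our upper bound is due to Dequiedt and Martimort [7]. They show that private communication undermines Crémer–McLean mechanisms when the principal reads the reports and can misrepresent them. Our bound also covers protocols that hide the reports, and it is a constant factor for all priors. Its proof splits the honest parties into separate executions, an attack familiar from computation without authentication [2].

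Our construction combines commit-and-reveal with collateral [3, 10] and the side bets of [5]. Distinguishing informed from uninformed reports by their correlation is the idea behind peer prediction [6, 14]. Wu, Shi and Chung [18] assume a known minimum number of honest bidders, and use a parity rule to make a miner's expected revenue insensitive to false bids. Our bets must do more. They must be fair to every buyer type when all rivals are real, and costly to the auctioneer when any rival is false, even if the false rivals are the majority.

### 1.2 Technical overview

Our auction has three steps.

1. Buyers broadcast commitments to their bids and post collateral.
2. Buyers open their commitments, and the promised mechanism is run.
3. Each buyer settles a side bet with the auctioneer on the *other* bids.

We call the bet an *audit*. The buyer's expected payment in it is $0$ if all the other bids are real, and $-1$ if some are real and some are false. Scaling it up makes shills unprofitable at no expected cost to anyone.

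**Example 1 (Truth or noise, after [13]).** Draw a state $\theta$ from a distribution $D$. Independently for each buyer, the value equals $\theta$ with probability $\varepsilon>0$ and is otherwise a fresh draw from $D$.

Suppose $D$ is atomless and a buyer sees $m\ge2$ rival bids. Let $\ell(b)\in\{0,\dots,m-1\}$ say which of $m$ equally likely intervals contains $b$. The buyer pays

$$\varepsilon^{-m}\cos\Big(\frac{2\pi}{m}\sum_{j=1}^m\ell(b_j)\Big)-1.$$

Put $\omega=e^{2\pi \mathrm{i}/m}$. A real bid satisfies $\mathbb E[\omega^{\ell(v)}\mid\theta]=\varepsilon\,\omega^{\ell(\theta)}$. If all $m$ bids are real, the phases multiply to $1$ in every state, so the bet is fair. If only $k$ are real, with $0<k<m$, the phase $\omega^{k\ell(\theta)}$ averages to zero. False bids cannot correct it, because the auctioneer does not know $\theta$.

In general markets, a lemma on weighted power sums replaces the roots of unity.

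For the upper bound, we observe that earning much more than $\mathrm{OPT}_n$ requires large fees at rare profiles with high values. Over private channels the auctioneer can *replay* such a profile to one buyer after another, and so collect those fees in ordinary circumstances. Credibility therefore caps the fees.

### 1.3 Paper organization

§2 gives the model and §3 defines the auction. §4 constructs audits and proves credibility. §5 proves the upper bound and the separation. §6 examines the assumptions, and §7 concludes.

## 2 Preliminaries

One item is for sale to $n$ risk-neutral buyers with quasilinear utility. Values lie in a compact set $V\subseteq[0,H]$ with least element $\underline v$.

**Markets.** A *market* draws a state $\theta\in\Theta$ from a prior $\mu$, and then draws values i.i.d. from a distribution $D_\theta$ on $V$. Nobody observes $\theta$. The auctioneer knows $n$. Buyers know only that $n$ is *admissible*, meaning $2\le n\le K$ for a given $K\le\infty$.

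**Mechanisms.** A mechanism maps each $v\in V^n$ to winning probabilities $x_i(v)$ with $\sum_i x_i(v)\le1$, and to integrable payments $p_i(v)\in\mathbb R$. Write $u_i(v)=v_ix_i(v)-p_i(v)$. The mechanism is

- *strategyproof* if $u_i(v)\ge v_ix_i(b,v_{-i})-p_i(b,v_{-i})$ for all $i,v,b$;
- *interim IR* if $\mathbb E[u_i(v)\mid v_i]\ge0$ almost surely for all $i$;
- *ex-post IR* if $u_i(v)\ge0$ for all $i,v$;
- *symmetric* if permuting the bids permutes the outcomes.

An interim IR mechanism earns at most $W_n=\mathbb E[\max_i v_i]$. We write $\mathrm{OPT}_n$ for the supremum revenue of strategyproof, ex-post IR mechanisms. With one buyer, this supremum is the best posted-price revenue $\sup_z z\Pr[v\ge z]$ [15, 16].

**Communication model.** We compare two models.

- With *public broadcast*, every message on the channel reaches everyone, and phases end at public deadlines. The auctioneer can add messages but cannot delete, delay or alter them.
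- In the *centralized* model, each buyer talks only to the auctioneer, who chooses when to contact them. The auctioneer may also leave a buyer out. That buyer receives nothing, pays nothing and detects nothing.

In both models the auctioneer can create false buyers and run any buyer algorithm on their behalf. There are no credentials and no trusted third party. All money moves between the buyers and the auctioneer, so none is burned.

**Auctions.** An *auction* is a protocol with prescribed strategies for each admissible $n$. Averaging over its coins induces a mechanism for each $n$. The auction is interim IR, or symmetric, if all these mechanisms are. Buyers decide whether to enter before learning anything about other values, so interim IR makes entry worthwhile whatever they believe about $n$.

The auction is *strategyproof* if, after entry, the prescribed strategies form an ex-post Nash equilibrium. A buyer can always imitate another value, so the induced mechanisms are then strategyproof. We write $\mathrm{Rev}_n$ for the expected revenue of the prescribed play.

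**Definition 1 (Credible auction [1, 3]).** A deviation by the auctioneer is *safe* if at most one real buyer receives the item and every participating real buyer has an innocent explanation. That is, their messages and outcome could arise with an honest auctioneer, some admissible number of buyers, and some behavior of the others. An auction is *credible* if, for every admissible $n$, no safe deviation collects an expected net payment above $\mathrm{Rev}_n$ from the real buyers.

**Commitments.** As in the analyses of [3, 11], our construction treats commitments as ideal. The content of a commitment is fixed when it is sent and hidden until it is opened. It cannot be derived from another participant's unopened commitment.

### 2.1 Fees

Given a strategyproof mechanism, define the *fee* $c_i(v_{-i})=-u_i(\underline v,v_{-i})$, and let $t_i(v)=p_i(v)-c_i(v_{-i})$. The following decomposition is standard.

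**Lemma 1.** *The function $x_i$ is nondecreasing in $v_i$, and $0\le t_i(v)\le v_ix_i(v)$. Hence $p_i\ge c_i$ and $\mathbb E\sum_it_i\le\mathrm{OPT}_n$.*

*Proof.* Monotonicity follows by adding the incentive constraints between two values. Type $v_i$ could report $\underline v$, so $u_i(v)\ge-c_i$, which says $t_i\le v_ix_i$. Type $\underline v$ could report $v_i$, so $-c_i\ge-p_i(v)$, which says $t_i\ge0$. Since $c_i$ does not depend on $v_i$, the mechanism $(x,t)$ is strategyproof and ex-post IR. ∎

## 3 Audited DRA with Public Broadcast

**Definition 2 (Audit).** Let $N\ge3$ and $m=N-1$. An *audit of order $N$* is a bounded symmetric function $d:V^m\to\mathbb R$ such that

- **(A1)** $\mathbb E[d(v_2,\dots,v_N)\mid v_1]=0$ almost surely;
- **(A2)** $\mathbb E[d(v_1,\dots,v_k,s)]=-1$ for every $1\le k\le m-1$ and every fixed $s\in V^{m-k}$.

A market is *auditable up to $K$* if it has an audit $d_N$ of every finite order $3\le N\le K$. We set $d_2=0$.

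Fix such a market. Let $\mathcal M=(x^n,p^n)_{n}$ consist of a symmetric strategyproof mechanism with bounded payments for each admissible $n$. Define

$$B_N=\max_{2\le n\le N}\sup_{i,b}|p_i^n(b)|,\qquad q_i^N(b)=p_i^N(b)+2B_N\,d_N(b_{-i}),$$

$$Z_N=\max_{2\le n\le N}\sup_{i,b}|q_i^n(b)|,\qquad f_N=N(Z_N+H).$$

**Definition 3 (Audited DRA for $\mathcal M$).**

*Commitment phase (first round).*

- Buyer $i$ broadcasts a commitment to the bid $b_i=v_i$ and to a uniformly random $\xi_i\in[0,1)$.
- The participants who have committed by the deadline form the *roster*. Let $N$ be its size.
- Each participant gives the auctioneer collateral $f_N$. This deposit is part of entry and, as in [3], is not counted as a separate round.

*Revelation phase (second round).*

- Each participant broadcasts the opening of their commitment. An opening outside $V\times[0,1)$ counts as missing.

*Resolution phase.*

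- If no opening is missing, allocate by $x^N(b)$, using $\sum_i\xi_i \bmod 1$ for any lottery. Charge $q_i^N(b)$ and refund all collateral.
- Otherwise, run a second-price auction among those who opened, with no other charges. Refund their collateral, and divide the remaining collateral equally among them.

**Theorem 2.** *Audited DRA is strategyproof. For each admissible $n$, it has the allocation rule and the interim expected payments of $\mathcal M$.*

*Proof.* The second claim is (A1). For the first, let everyone but buyer $i$ follow the protocol. Failing to open gives utility $-f_n$, while any valid opening gives at least $-Z_n\ge-f_n$. So we may assume that buyer $i$ commits to some $b\in V$ and always opens. The lottery is uniform, because another buyer's hidden $\xi_j$ is uniform. The expected utility is therefore

$$v_ix_i^n(b,v_{-i})-p_i^n(b,v_{-i})-2B_nd_n(v_{-i}).$$

The last term does not depend on $b$, so $b=v_i$ is optimal. ∎

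The auctioneer can still add false bids, and can withhold them after seeing the real openings. The collateral removes the benefit of withholding.

**Lemma 3.** *If the roster has size $N$ and some opening is missing, then each buyer $i$ who opens makes a net payment of at most $q_i^N(b)$, for every $b\in V^N$.*

*Proof.* The buyer pays at most $H$ and receives at least $f_N/N=Z_N+H$. The net payment is at most $-Z_N\le q_i^N(b)$. ∎

## 4 Audited DRA with Public Broadcast is Credible

With independent values no audit exists, because false bids drawn from the prior look exactly like real ones. The next condition asks that some features of the state have unbiased estimators. The estimators may be arbitrarily noisy.

**Definition 4 (Separable market).** For finite $K$, a market is *$K$-separable* if there are a partition $\Theta_1,\dots,\Theta_K$ of $\Theta$ into sets of positive probability and bounded functions $e_1,\dots,e_K:V\to\mathbb R$ with

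$$\mathbb E[e_a(v_1)\mid\theta]=\mathbf 1[\theta\in\Theta_a].$$

It is *$\infty$-separable* if it is $K$-separable for every finite $K$.

A market with $K$ states of positive probability and linearly independent distributions $D_\theta$ is $K$-separable. A truth-or-noise market is $K$-separable whenever the support of $D$ has at least $K$ points. To see this, partition $\Theta=V$ into sets of positive probability and take

$$e_a(v)=\frac{\mathbf 1[v\in\Theta_a]-(1-\varepsilon)D(\Theta_a)}{\varepsilon}.$$

The construction of audits rests on the following lemma. A *form* is a homogeneous polynomial.

**Lemma 4.** *Let $\mu_1,\dots,\mu_K>0$ and $2\le m\le K-1$. Put $M_k(y)=\sum_a\mu_ay_a^k$. Let $J$ be the span of the products $M_kQ$, where $1\le k\le m-1$ and $Q$ is a real form of degree $m-k$. Then $y_1^m,\dots,y_K^m$ are linearly independent modulo $J$.*

*Proof.* We first record an observation.

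> $(*)$ If $z\in\mathbb C^K$ is nonzero and its coordinates take at most $r$ distinct nonzero values, then $M_1(z),\dots,M_r(z)$ do not all vanish.

Indeed, let those values be $\zeta_1,\dots,\zeta_{r'}$, with total weights $\nu_1,\dots,\nu_{r'}>0$. Then $M_k(z)=\sum_j\nu_j\zeta_j^k$, and the Vandermonde matrix $(\zeta_j^k)_{1\le j,k\le r'}$ is invertible.

Now suppose that

$$F:=\sum_a\gamma_a\mu_ay_a^m=\sum_{k=1}^{m-1}M_kQ_k.$$

Fix indices $a\ne b$. Since $m\le K-1$, we can partition $\{1,\dots,K\}$ into $m$ nonempty blocks with $a$ and $b$ in the same block. The complex vectors that are constant on blocks form a space of dimension $m$. Hence the $m-1$ homogeneous equations $M_1=\dots=M_{m-1}=0$ have a nonzero solution $z$ in this space.

By $(*)$ with $r=m-1$, all $m$ block values are nonzero. In particular $z_a=z_b\ne0$. By $(*)$ with $r=m$, we have $M_m(z)\ne0$.

Consider the derivative $\partial=\mu_a^{-1}\,\partial/\partial y_a-\mu_b^{-1}\,\partial/\partial y_b$. For $k<m$, both $M_k(z)$ and $\partial M_k(z)=k(z_a^{k-1}-z_b^{k-1})$ vanish. The product rule gives

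$$0=\partial F(z)=m\,z_a^{m-1}(\gamma_a-\gamma_b).$$

Since $a$ and $b$ were arbitrary, all coefficients equal a common $\gamma$, and $F=\gamma M_m$. Finally, $F(z)=0$ and $M_m(z)\ne0$ force $\gamma=0$. ∎

**Theorem 5.** *(a) Every $K$-separable market is auditable up to $K$, including when $K=\infty$.*

*(b) For finite $L$ and $T$, Lebesgue-almost every market with $L$ states and $T$ values is auditable up to $\min\{L,T\}$.*

*Proof.* We prove (a) here and (b) in Appendix A. It suffices to treat finite $K$. Fix $3\le N\le K$, and put $m=N-1$ and $\mu_a=\mu(\Theta_a)$. By Lemma 4, there is a linear functional $\Lambda$ on forms of degree $m$ that vanishes on $J$ and satisfies $\Lambda(y_a^m)=1$ for all $a$. Associate to each bid $w$ the linear form $\lambda_w=\sum_ae_a(w)y_a$, and define

$$d(w_1,\dots,w_m)=\Lambda(\lambda_{w_1}\cdots\lambda_{w_m})-1.$$

This function is bounded and symmetric. For $\theta\in\Theta_a$, conditional independence gives

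$$\mathbb E[\lambda_{v_1}\cdots\lambda_{v_k}\mid\theta]=y_a^k,$$

where the expectation is taken coefficient by coefficient.

With $k=m$ we obtain $\mathbb E[d(v_2,\dots,v_N)\mid\theta]=0$. Given $\theta$, the value $v_1$ is independent of the others, so (A1) follows. For $1\le k<m$, averaging over $\theta$ gives

$$\mathbb E[d(v_1,\dots,v_k,s)]=\Lambda(M_k\,\lambda_{s_1}\cdots\lambda_{s_{m-k}})-1=-1,$$

because the argument of $\Lambda$ lies in $J$. This is (A2). ∎

We can now prove the main positive result.

**Theorem 6.** *Let the market be auditable up to $K$, with admissible sizes $2\le n\le K$. For every family $\mathcal M$ of symmetric strategyproof mechanisms with bounded payments, Audited DRA for $\mathcal M$ is credible.*

*Proof.* Fix $n$ and a safe deviation. Real commitments cannot be censored, so $N\ge n$. Safety requires $N\le K$. Each real buyer can compute their outcome from the public transcript, so safety also forces the auctioneer to follow the resolution rule.

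Condition on the auctioneer's coins and on the first-round transcript. This fixes $N$ and the false bids $s$. Nothing has been opened yet, so the conditioning leaves the distribution of the real values unchanged.

If $N=n$, the auctioneer earns $\mathrm{Rev}_n$. Suppose $N>n$. By Lemma 3, the revenue is at most what it would be if every false bid were opened, with invalid bids replaced by $\underline v$. The expected revenue is therefore at most

$$\sum_{i\text{ real}}\mathbb E\big[p_i^N(v,s)+2B_Nd_N(v_{-i},s)\big]\;\le\;n(B_N-2B_N)\;\le\;\sum_{i}\mathbb E[p_i^n(v)]\;=\;\mathrm{Rev}_n.$$

The first inequality is (A2), which applies because each real buyer has $n-1$ real rivals and $1\le n-1\le N-2$. The second uses $p_i^n\ge-B_N$. The equality is Theorem 2. ∎

The theorem does not require $\mathcal M$ to be revenue optimal. For example, it makes the efficient allocation credible with the interim payments of a second-price auction without reserve.

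For revenue, call a market *spanning* if for every bounded measurable $U$ there is a bounded $g$ with $\mathbb E[g(v_2)\mid v_1]=U(v_1)$ almost surely. For finite $V$, this is the full-rank condition of [5] for two buyers.

**Corollary 7.** *If a market is spanning and auditable up to $K$, then a two-round auction with public broadcast is credible, strategyproof and interim IR, and earns $W_n$ for every $2\le n\le K$. This applies to*

1. *every truth-or-noise market, where $K\le\infty$ is the size of the support of $D$;*
2. *almost every finite market with $K$ values and at least $K$ states.*

*Proof.* Let $U_n(v_1)=\mathbb E[(v_1-\max_{j\ne1}v_j)^+\mid v_1]$, and choose a bounded $g_n$ with $\mathbb E[g_n(v_2)\mid v_1]=U_n(v_1)$. Following [5], run a second-price auction with uniform tie-breaking, and also charge buyer $i$ the amount $\frac1{n-1}\sum_{j\ne i}g_n(b_j)$. This mechanism is symmetric, strategyproof and efficient, and it leaves zero interim utility. So it earns $W_n$, and Theorems 2 and 6 apply.

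Auditability in both listed cases comes from Theorem 5. It remains to check spanning. In case 1,

$$\mathbb E[g(v_2)\mid v_1]=\varepsilon^2g(v_1)+(1-\varepsilon^2)\,\mathbb E_Dg,$$

so $g=\varepsilon^{-2}\big(U-(1-\varepsilon^2)\mathbb E_DU\big)$ works. In case 2, the vectors $D_\theta$ span $\mathbb R^K$ for almost every market. The joint probability matrix $\sum_\theta\mu_\theta D_\theta D_\theta^{\mathsf T}$ of $(v_1,v_2)$ is then positive definite, hence invertible. ∎

## 5 Public Broadcast is Necessary

Fix $n$ and any joint distribution on $V^n$, not necessarily one that comes from a market. Consider a credible, strategyproof auction in the centralized model. Let $(x,p)$ be its induced mechanism, with fees $c_i$.

**Definition 5 (Replay deviation).** Fix $r\ge0$ and $w\in V^n$, and let $A=\{i:w_i>r,\ c_i(w_{-i})>0\}$.

- The auctioneer visits the buyers of $A$ in uniformly random order.
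- With buyer $i$, the auctioneer runs a fresh honest execution. The other $n-1$ participants are false buyers who follow the prescribed strategies for the values $w_{-i}$.
- The auctioneer stops once a real buyer wins. Buyers who were not visited are left out.

Every visited buyer sees an honest execution, and at most one receives the item, so the deviation is safe. It runs only prescribed algorithms, so it requires no attack on the cryptography.

**Lemma 8.** *Suppose $\delta=\Pr[\max_iv_i>r]<1$. Then for every $w\in V^n$,*

$$\sum_{i:\,w_i>r}\max\{c_i(w_{-i}),0\}\le\frac{2\,\mathrm{Rev}_n}{1-\delta}.$$

*Proof.* Run the replay deviation and condition on the real values $v$. Whether buyer $i\in A$ is visited depends only on the order and the earlier executions. If visited, this buyer pays $p_i(v_i,w_{-i})\ge c_i(w_{-i})>0$ in expectation, by Lemma 1. So the conditional revenue is nonnegative for every $v$.

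Suppose $\max_iv_i\le r$. By monotonicity, a visited buyer $j\in A$ wins with probability $x_j(v_j,w_{-j})\le x_j(w)$. Each $j\ne i$ precedes $i$ with probability $1/2$. By a union bound, buyer $i$ is missed with probability at most $\frac12\sum_jx_j(w)\le\frac12$.

The deviation therefore earns at least $\frac{1-\delta}2\sum_{i\in A}c_i(w_{-i})$. By credibility, this is at most $\mathrm{Rev}_n$. ∎

**Theorem 9.** *For every joint distribution on $V^n$, every credible, strategyproof, interim IR auction in the centralized model satisfies $\mathrm{Rev}_n\le5.5\,\mathrm{OPT}_n$.*

*Proof.* Write $v_{\max}=\max_iv_i$. Posting a price $z$ is strategyproof and ex-post IR, so

$$\Pr[v_{\max}\ge z]\le\mathrm{OPT}_n/z\qquad\text{for all }z>0.\tag{1}$$

If $\mathrm{OPT}_n=0$, then $W_n=0$ and we are done. Otherwise set $r=13\,\mathrm{OPT}_n$, so that $\delta\le1/13$. Lemma 8 shows in particular that $\mathrm{Rev}_n\ge0$. We have

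$$\begin{aligned}
\mathrm{Rev}_n&=\mathbb E\sum_ip_i\mathbf 1[v_i\le r]+\mathbb E\sum_it_i\mathbf 1[v_i>r]+\mathbb E\sum_ic_i\mathbf 1[v_i>r]\\
&\le\mathbb E\sum_iv_ix_i\mathbf 1[v_i\le r]+\mathrm{OPT}_n+\frac{2\delta}{1-\delta}\,\mathrm{Rev}_n\\
&\le\mathbb E[\min\{v_{\max},r\}]+\mathrm{OPT}_n+\tfrac16\,\mathrm{Rev}_n\\
&\le(2+\ln13)\,\mathrm{OPT}_n+\tfrac16\,\mathrm{Rev}_n.
\end{aligned}$$

The second line bounds the three sums by interim IR, Lemma 1 and Lemma 8 respectively; the third sum vanishes unless $v_{\max}>r$. The third line uses $\sum_ix_i\le1$ and $\delta\le1/13$. The fourth integrates the tail bound $\min\{1,\mathrm{OPT}_n/z\}$ from (1) over $[0,r]$.

Rearranging gives $\mathrm{Rev}_n\le\frac65(2+\ln13)\,\mathrm{OPT}_n<5.5\,\mathrm{OPT}_n$. ∎

The bound has the right order. The next proposition combines Ronen's lookahead auction [17] with the reasoning used for ascending auctions in [1].

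**Proposition 10.** *If $V$ is finite, some credible, strategyproof, ex-post IR auction in the centralized model earns at least $\mathrm{OPT}_n/2$.*

*Proof.* A *clock policy* starts every buyer at price $\underline v$. It repeatedly asks an active buyer to accept a higher price in $V$, and a buyer who declines leaves for good. At the end it may sell to one active buyer at that buyer's last accepted price. Accepting exactly the prices up to one's value is dominant and ex-post IR.

There are finitely many deterministic clock policies. For each $n$, promise one with the highest revenue. Every safe deviation is a possibly randomized clock policy, so this auction is credible.

To bound its revenue, consider one particular policy. Raise prices through $V$ level by level, asking the active buyers in turn, until one buyer remains or the top level is completed. Select an active buyer $i$, whose price is $z$. The transcript reveals exactly the values $v_{-i}$, all at most $z$, and the fact that $v_i\ge z$. Now offer $i$ the best price of at least $z$ given this information. Let $R\ge z$ be the resulting conditional revenue.

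Given the same information, any strategyproof, ex-post IR mechanism collects at most $R$ in expectation from $i$, by the one-buyer bound. It collects at most $z\le R$ from the others together. Taking expectations proves the claim. ∎

**Theorem 11.** *Let $H>1$ and $0<\varepsilon\le1/H$. Consider the truth-or-noise market on $V=[1,H]$ with $\Pr_D[v\ge z]=1/z$, and let every $n\ge2$ be admissible. Among credible, strategyproof, interim IR auctions:*

1. *with public broadcast, a two-round auction earns $W_n\ge1+\ln H$ for every $n$;*
2. *in the centralized model, every auction earns at most $11n$.*

*The value profile is within total variation distance $n\varepsilon$ of i.i.d. draws from $D$.*

*Proof.* The first claim follows from Corollary 7 and $\mathbb E_D[v]=1+\ln H$.

Except with probability at most $n\varepsilon$, all values are fresh draws from $D$. This gives the distance bound. Conditioned on that event, a strategyproof, ex-post IR mechanism collects at most $1$ in expectation from each buyer, by the one-buyer bound. Otherwise it collects at most $H$ in total. Thus $\mathrm{OPT}_n\le n+n\varepsilon H\le2n$, and Theorem 9 gives the second claim. ∎

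**Remark (Censorship suffices for a gap).** Suppose the auctioneer can run only one execution, but can safely censor all real buyers except one. A single replay still gives $c_i(w_{-i})\le\mathrm{Rev}_n$. If $\mathrm{Rev}_n>0$, the proof of Theorem 9 with $r=2n\,\mathrm{OPT}_n$ then yields $\mathrm{Rev}_n\le2(2+\ln 2n)\,\mathrm{OPT}_n$. So for fixed $n$, the unbounded gap persists against a public ledger that the auctioneer can censor.

## 6 Limits of Public Broadcast

This section shows that three assumptions behind Corollary 7 cannot simply be removed. Throughout, the auction uses public broadcast and is symmetric, credible, strategyproof and interim IR. Adding false buyers who follow prescribed strategies is safe whenever the total number of participants is admissible.

First, a buyer needs at least one real rival.

**Proposition 12.** *If $n=1$ is also admissible, then $\mathrm{Rev}_n\le\mathrm{OPT}_n+n\,\mathrm{OPT}_1$ for every admissible $n$. In the market of Theorem 11, this is at most $3n$.*

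*Proof.* With one buyer, adding an option to decline makes an interim IR mechanism ex-post IR without changing its revenue. So $\mathrm{Rev}_1\le\mathrm{OPT}_1$. By surrounding a lone buyer with $n-1$ false bids $w$, the auctioneer collects at least the fee $c(w)$ of the $n$-buyer mechanism. Hence $c(w)\le\mathrm{OPT}_1$ for all $w$, and Lemma 1 completes the proof. ∎

Second, buyers need to have one identity each. In Audited DRA, a buyer with a second identity could trigger the audit in their own favor. Some vulnerability of this kind is unavoidable.

**Proposition 13.** *In the market of Theorem 11 with $H\ge100$, suppose the auction earns $W_n$ for $n=2$ and $n=4$. When $n=2$, a buyer with value $H$ strictly gains by entering under three identities.*

*Proof.* Full extraction and interim IR imply that, almost surely, the allocation is efficient and interim utility is zero. The value $H$ is an atom, so a truthful buyer with this value has utility zero.

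Let buyer 1 have value $H$. Under the main identity, the buyer bids $b$ drawn from $D$ conditioned on $[H/4,H/2]$. Under two more identities, the buyer bids values $s_1,s_2$ drawn from an independent simulation of the two-buyer market.

The law of $(b,v_2,s_1,s_2)$ has bounded density with respect to the law of four real values, so the allocation is still almost surely efficient. The main identity thus wins with probability at least $1-12/H-\varepsilon^2\ge1-13/H$. Apart from its fee, it pays at most $H/2$, by Lemma 1.

Credibility with three real buyers and the false bid $v_2$ bounds the expected fee by $W_3/3$. Credibility with two real buyers and the false bids $b,v_2$ bounds the total expected payment of the other two identities by $W_2$. Since $W_n\le n(1+\ln H)$, the buyer's utility is at least

$$H/2-13-3(1+\ln H)>0.\qquad∎$$

Third, the bound on the number of buyers is nearly tight. For the following markets, Corollary 7 gives full extraction with up to $T$ buyers.

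**Proposition 14.** *Let $D$ be uniform on $V$, where $|V|=T\ge2$. Fix $N\ge T+2$, and let all sizes $2\le n\le N$ be admissible. For all sufficiently small $\varepsilon$, every such auction in the truth-or-noise market satisfies*

$$\mathrm{Rev}_N\le\mathrm{OPT}_N+\varepsilon NH/2.$$

The proof is in Appendix A.

## 7 Conclusion

With correlated values, the communication model can decide how much revenue an untrusted auctioneer can earn. In the centralized model, credibility confines strategyproof auctions to a constant multiple of the ex-post IR optimum, even when buyers are risk neutral and have unlimited funds. With broadcast and at least two buyers in an auditable market, credibility places no further restriction on the allocation or interim payments of a symmetric strategyproof mechanism with bounded payments.

Our stakes are large: the audit in Example 1 has size about $\varepsilon^{-(N-1)}$. The smallest possible stakes remain to be determined. It is also open how much revenue broadcast can secure when buyers can create identities too, or when the auctioneer has partial information about the state.

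## A Mathematical Background and Omitted Proofs

Let $|V|=T$, and introduce a variable $h_w$ for each $w\in V$. A symmetric function on $V^m$ is the same as a linear functional on forms of degree $m$: its value at $(w_1,\dots,w_m)$ is the functional's value at $h_{w_1}\cdots h_{w_m}$. For a finite market, put

$$y_\theta=\sum_wD_\theta(w)h_w,\qquad M_k=\sum_\theta\mu_\theta y_\theta^k=\mathbb E[h_{v_1}\cdots h_{v_k}].$$

We use two standard facts [8]. First, $T$ forms of positive degree in $T$ variables with no common nonzero complex root form a regular sequence, and so does every initial segment. Second, the dimension of each graded piece of the ideal generated by a homogeneous regular sequence depends only on the degrees and the number of variables.

**Proof of Theorem 5(b).** If $L\le T$, the vectors $D_\theta$ are linearly independent for almost every market, and part (a) applies.

Let $L>T$, and fix $2\le m\le T-1$. Let $J$ be the degree-$m$ part of the ideal $(M_1,\dots,M_{m-1})$, and define

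$$G_w=\sum_\theta\mu_\theta D_\theta(w)\,y_\theta^m=\mathbb E\big[\mathbf 1[v_1=w]\,h_{v_2}\cdots h_{v_{m+1}}\big].$$

Suppose the $T$ forms $G_w$ are independent modulo $J$. Choose a functional $\Lambda$ that vanishes on $J$ and satisfies $\Lambda(G_w)=\Pr[v_1=w]$. Then $\Lambda(h_{w_1}\cdots h_{w_m})-1$ satisfies (A1) and (A2). So it suffices to prove this independence almost everywhere.

Let the parameters $(\mu,(D_\theta)_\theta)$ range over the affine space where each of these vectors sums to one. Consider a special point at which $T$ states have weight $1/T$ and are point masses on the $T$ values, while the other states have weight zero. There

$$M_k=\frac1T\sum_wh_w^k,\qquad G_w=\frac1Th_w^m.$$

Let $\rho$ be the dimension of $J$ at this point.

By $(*)$, the forms $M_1,\dots,M_T$ have no common nonzero root at the special point. By compactness of the unit sphere, the same holds nearby. The two standard facts then give $\dim J=\rho$ on a neighborhood. The space $J$ is spanned by the products of the $M_k$ with monomials, whose coefficients are polynomials in the parameters. All minors of size $\rho+1$ of this coefficient matrix vanish on an open set, hence everywhere. So $\dim J\le\rho$ for all parameters.

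At the special point, Lemma 4 shows that $J$ and the $G_w$ together span a space of dimension $\rho+T$. Some minor of that size in the enlarged matrix is therefore a nonzero polynomial. Outside its zero set, which has measure zero, the $G_w$ are independent modulo $J$. A union over the finitely many $m$ completes the proof. ∎

**Proof of Proposition 14.** Put $m=N-1\ge T+1$. Define

$$a=\frac1T\sum_wh_w,\qquad z_w=h_w-a,\qquad S_k=\frac1T\sum_wz_w^k.$$

Then $y_\theta=a+\varepsilon z_\theta$, $M_1=a$ and $S_1=0$. Below, $O(\varepsilon)$ denotes a form whose coefficients are at most $\varepsilon$ times a constant depending only on $T$ and $m$. Let

$$C=(1-\varepsilon)M_m+\varepsilon\,y_{\underline v}^m,\qquad G=(2-\varepsilon)M_m-(1-\varepsilon)\,y_{\underline v}^m.$$

By Bayes' rule, $C=\mathbb E[h_{v_2}\cdots h_{v_N}\mid v_1=\underline v]$. Also $M_m=(1-\varepsilon)C+\varepsilon G$. We first show that $G$ is a mixture of profiles containing false bids.

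Each $z_w$ is a root of $\prod_{w'}(X-z_{w'})$. By Newton's identities, the non-leading coefficients of this polynomial lie in the ideal $(S_2,\dots,S_T)$. Hence $z_w^T$, and therefore $z_w^m$, lies in that ideal. Expanding each $(a+\varepsilon z_\theta)^m$ gives

$$G=a\big(a^{m-1}+O(\varepsilon)\big)+\varepsilon^m\sum_{k=2}^TS_kR_k,$$

where the forms $R_k$ have bounded coefficients. The difference $M_k-\varepsilon^kS_k$ is $a$ times a form with bounded coefficients, and $m-k\ge1$. It follows that

$$G=M_1\big(a^{m-1}+O(\varepsilon)\big)+\sum_{k=2}^TM_k\cdot O(\varepsilon).$$

For each $k\ge2$, add $\kappa\varepsilon a^{m-k}$ to the multiplier of $M_k$, and subtract $\kappa\varepsilon M_ka^{m-k-1}$ from the multiplier of $M_1$. This leaves $G$ unchanged. Every monomial of degree $j$ has a positive coefficient in $a^j$. So for a large constant $\kappa$ and then all small $\varepsilon$, we obtain

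$$G=\sum_{k=1}^TM_kQ_k,\tag{2}$$

where all coefficients of the $Q_k$ are nonnegative. Setting every $h_w=1$ shows that these coefficients sum to one.

Let $\Gamma$ be the functional corresponding to the fee $c$ of the $N$-buyer mechanism. For $k\le T$, consider $k+1$ real buyers and false bids $s\in V^{m-k}$. Credibility and Lemma 1 give

$$(k+1)\,\Gamma(M_k\,h_{s_1}\cdots h_{s_{m-k}})\le\mathrm{Rev}_{k+1}\le H.$$

By (2), $\Gamma(G)\le H/2$. Interim IR at $\underline v$ gives $\Gamma(C)\le0$. Therefore $\mathbb E[c]=\Gamma(M_m)\le\varepsilon H/2$, and Lemma 1 yields $\mathrm{Rev}_N\le\mathrm{OPT}_N+\varepsilon NH/2$. ∎
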